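\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Self-Tuned Penalized Tangent Likelihood Estimation\\ and Adaptive Rates under Arbitrary Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qin, Li, Li and Yu (2017) proved that the Lasso-penalized maximum tangent likelihood estimator (MTE) converges at the rate $\nu\asymp\sqrt{s\ln(d)/n}$. Their result requires a tail condition on the errors and applies to solutions already known to lie near the true coefficient. We remove both requirements and show that the rate itself can be improved. We study a scoring iteration for the penalized tangent likelihood in which the center and scale of the working density are chosen from the residuals. It starts from zero, each step takes polynomial time, and it reports a valid bound on its own error. For every error distribution, we bound that error through a H\"older constant of the square root of the smoothed error density. The rate is always at least as fast as $\nu$. Under sub-Gaussian designs it becomes $s\ln(d)/n$ when the error density has a jump, and it is within a factor $\ln n$ of the best rate for a known density whenever the density is log-concave. Under symmetric unimodal contamination that leaves a clean fraction $\alpha$, the error is of order $\alpha^{-2/3}\nu$. This is minimax optimal and improves on the bound $\alpha^{-1}\nu$ known for the Huber-Lasso.
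\end{abstract}

\section{Introduction}

A robust variable selection method should work without knowledge of the error distribution. Ideally it should also profit from whatever features of that distribution make estimation easier. Consider the linear model
\begin{equation}\label{model}
y_i=x_i^T\beta_0+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\beta_0\in\R^d$ has at most $s$ nonzero entries. Qin et al.\ (2017) proposed the MTE-Lasso, which minimizes
\begin{equation}\label{mte}
\mathcal L(\beta)+\lambda\|\beta\|_1,\qquad
\mathcal L(\beta)=-\frac1n\sum_{i=1}^n\ln_t f(y_i-x_i^T\beta).
\end{equation}
Here $f$ is a normal working density, and $\ln_t$ is the logarithm continued below $t$ by its tangent line. Their main result (Theorem 6) concerns bounded designs with a restricted eigenvalue. If $n\gtrsim s^2\ln d$ and the errors put little mass outside the central part of $f$, then solutions within a distance of order $s^{-1/2}$ from $\beta_0$ have error $O(\sqrt{s\ln(d)/n})$.

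Some localization is unavoidable when $f$, $t$ and $\lambda$ are fixed. The loss is bounded, so the $\ell_1$ norm of the global minimizer is bounded regardless of $\beta_0$. In this paper we let the data move and rescale $f$ during the computation. The first advantage is that no initial estimate and no condition on the error law are needed. The second is that the tangent likelihood gives almost no weight to residuals far from the center of $f$. It can therefore be focused on a narrow feature of the error law, such as a jump or a small peak, which may be far more informative than the bulk.

The theory of nonconvex robust regression has advanced considerably. Loh (2017) obtained the rate $\sqrt{s\ln(d)/n}$ for stationary points in a ball of constant radius, under sub-Gaussian designs, $n\gtrsim s\ln d$ and a curvature condition on the errors. Mei et al.\ (2018) studied the landscape on bounded parameter sets. Hammouda et al.\ (2025) analyzed the exponential squared loss without sparsity, starting from least absolute deviations. Among convex methods, d'Orsi et al.\ (2021) showed that the Huber-Lasso has error $O(\alpha^{-1}\sqrt{s\ln(d)/n})$ when only a fraction $\alpha$ of the errors is bounded and $n\gtrsim\alpha^{-2}s\ln d$. None of these bounds decreases faster than $n^{-1/2}$. For uniform errors, Yi and Neykov (2024) obtained faster rates with a Lasso designed for that distribution.

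Adaptation to an unknown error law has mostly been studied without sparsity; see Bickel (1982) and Feng et al.\ (2024) for regular densities. For a location parameter, Gupta et al.\ (2022) measured finite-sample accuracy by the Fisher information of a smoothed density. Kao et al.\ (2024) and Compton and Valiant (2025) obtained adaptive rates faster than $n^{-1/2}$. The work closest in aim to ours is Compton and Schramm (2026), on algorithms for adaptive and heteroskedastic linear regression. We claim no priority for the non-sparse analogues of our examples.

Our contribution is one error bound, Theorem \ref{main}, for one efficiently computable sparse estimator under every error distribution. It covers both bounded fixed designs and sub-Gaussian random designs. For the latter, with $d\ge n$ and $\nu\asymp\sqrt{s\ln(d)/n}$, it gives the following rates.
\begin{center}
\begin{tabular}{ll}
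\hline
Error distribution (unknown to the estimator) & Error bound\\
\hline
any law with mass $\alpha$ on a unit interval & $\alpha^{-1}\nu$\\
clean fraction $\alpha$, symmetric unimodal components & $\alpha^{-2/3}\nu$\\
density with a jump & $\nu^2$\\
gamma density with shape $k<2$ & $\nu^{2/k}$\\
any log-concave density & minimax rate times $\ln n$\\
\hline
\end{tabular}
\end{center}
The first line gives the tangent likelihood the guarantee known for the Huber-Lasso. To our knowledge, no earlier sparse estimator attains the other lines adaptively. We prove lower bounds for each of them.

Section 2 defines the estimator and the quantity that governs its accuracy. Section 3 states the main theorem, and Section 4 discusses implementation. Section 5 gives examples and lower bounds, and Section 6 concludes. All proofs are in the supplementary materials at the end.

\section{Self-Tuned Maximum Tangent Likelihood Estimation}

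Fix $\delta\in(0,1/3)$ and put
\[
\ell=\ln(nd/\delta),\qquad \nu=\sqrt{s\ell/n}.
\]
Thus $\ell\asymp\ln d$ when $d\ge n$ and $\delta=1/d$. We write $X$ for the design matrix, $\|u\|_n=\|u\|_2/\sqrt n$ for $u\in\R^n$, and $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$. Positive constants $c,C$ may change from line to line.

\subsection{Motivation and Definition}

Let $f$ be the $N(a,\sigma^2)$ density and let $t$ be its maximum value. This is the $\ell_2$ distance, or exponential squared loss, member of the tangent family. We call $(a,\sigma)$ a \emph{window}. Up to an additive constant,
\[
\mathcal L(\beta)=-\frac1n\sum_{i=1}^n e^{-z_i^2/2},\qquad z_i=\frac{y_i-x_i^T\beta-a}{\sigma}.
\]
Set $\psi(z)=ze^{-z^2/2}$ and $W(z)=e^{-|z|}$, so that
\begin{equation}\label{env}
|\psi|+|\psi'|+|\psi''|\le CW.
\end{equation}
The observed curvature and mass of the window at $\beta$ are
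\[
\hat m=\frac1n\sum_{i=1}^n\psi'(z_i),\qquad \hat w=\frac1n\sum_{i=1}^nW(z_i).
\]

Suppose that $\beta$ is within distance $R$ of $\beta_0$. We will show that a scoring step from $\beta$ has a random error of order $\nu\sigma\sqrt{\hat w}/|\hat m|$ and a linearization error of order $KR^2\hat w/(\sigma|\hat m|)$. Here $K\ge1$ is a design constant defined in Section 3. We accept a window when both errors are small compared with $R$.

\begin{definition}[Admissible window]
Let $A$ be a large constant. A window is admissible at $(\beta,R)$ if
\begin{equation}\label{adm}
\sigma\ge KR\quad\text{and}\quad|\hat m|\ge A\,T(\hat w),\qquad\text{where}\quad
T(w)=\frac{\nu\sigma\sqrt w}{R}+\iota\,\frac{KRw}{\sigma}.
\end{equation}
In general $\iota=1$. If the rows of $X$ are i.i.d.\ Gaussian, we may take $\iota=0$; we call this the Gaussian version.
\end{definition}

Given an admissible window, solve the Lasso problem
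\begin{equation}\label{step}
\tilde\beta\in\arg\min_{b\in\R^d}\Big\{\tfrac12\|\tilde y-Xb\|_n^2+\lambda\|b\|_1\Big\},\qquad
\tilde y_i=x_i^T\beta+\frac{\sigma\psi(z_i)}{\hat m},\qquad \lambda=\frac{R}{\sqrt{As}}.
\end{equation}
Let $\beta^+$ keep the $s$ entries of $\tilde\beta$ that are largest in absolute value. Problem \eqref{step} is the quadratic approximation at $\beta$ to the MTE-Lasso criterion $(\sigma^2/\hat m)\mathcal L+\lambda\|\cdot\|_1$, with each $\psi'(z_i)$ in the Hessian replaced by $\hat m$. This device goes back to the one-step estimators of Bickel (1975). We allow $\hat m<0$, because a trough of the error density is informative too.

The \emph{self-tuned MTE-Lasso} starts from
\[
\beta^{(0)}=0,\qquad R_0=4\sqrt{As}\,\max_i|y_i|.
\]
At step $k$ it searches for an admissible window at $(\beta^{(k)},R_k)$. If it finds one, it sets $\beta^{(k+1)}=\beta^+$ and $R_{k+1}=R_k/2$. Otherwise it stops and returns $(\hat\beta,\hat R)=(\beta^{(k)},R_k)$. Any search rule may be used, provided that it succeeds whenever some window satisfies \eqref{adm} with $2A$ in place of $A$. If $R_0=0$, the output is $(0,0)$. If the iteration never stops, $(\hat\beta,\hat R)$ denotes its limit.

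\subsection{A Measure of Information and its Connection to Fisher Information}

Let $P$ be any probability law on $\R$, and let $g_\rho$ be the density of $P*N(0,\rho^2)$. For $\gamma\in[0,1]$, let $h_\gamma(\rho)$ be the least number $h$ such that
\begin{equation}\label{holder}
\sqrt{g_\rho(x)}\le(1+\gamma)\sqrt{g_\rho(y)}+h\,|x-y|^{1/2}\qquad\text{for all }x,y\in\R.
\end{equation}
Thus $h_0(\rho)$ is the H\"older constant of order $1/2$ of $\sqrt{g_\rho}$. Let $I$ denote Fisher information. The Cauchy--Schwarz inequality gives $4h_0(\rho)^2\le I(g_\rho)\le\rho^{-2}$, so $h_\gamma(\rho)$ is finite. It is positive because $g_\rho$ vanishes at infinity. It is nonincreasing in $\gamma$, and also in $\rho$, since \eqref{holder} survives convolution by Minkowski's inequality.

\begin{definition}[Resolution of an error law]
For $r>0$, put
\[
H(r)=\sup_{0<\gamma\le1}h_\gamma(r/\gamma)\quad\text{if }\iota=1,\qquad H(r)=h_0(r)\quad\text{if }\iota=0.
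\]
The resolution of $P$ at level $u>0$ is
\[
r_P(u)=\sup\{r>0:\ rH(r)\le u\},\qquad \sup\emptyset=0.
\]
\end{definition}

In both versions,
\begin{equation}\label{Hlow}
H(r)\ge h_\gamma(\rho)\qquad\text{whenever }r\le\gamma\rho.
\end{equation}
The quantity $H(r)^2$ plays the role of the Fisher information visible at scale $r$. It stays bounded as $r\to0$ for a regular density, and it diverges for a density with a jump.

\section{Consistency under High-Dimensional Regression}

Let $x_1,\dots,x_n,\epsilon_1,\dots,\epsilon_n$ be independent, and suppose that either the rows or the errors are identically distributed. This includes a fixed design with i.i.d.\ errors, and an i.i.d.\ design with an arbitrary fixed error vector. Let $P$ be the average of the laws of the errors. \emph{Nothing is assumed about $P$.}

Let $(x,\epsilon)$ follow the average of the laws of the pairs $(x_i,\epsilon_i)$. Then $x$ and $\epsilon\sim P$ are independent. Write $\Sigma=\E xx^T$, and write $\E_n$ for the sample average. Let $S$ be a set of size $s$ that contains the support of $\beta_0$, and let $\mathbb C(S)=\{v:\|v_{S^c}\|_1\le3\|v_S\|_1\}$. We impose two assumptions on the design, for some $K\ge1$ and $\kappa>0$.

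\begin{itemize}
\item[A1] $\E x=0$, and $\E\{(x^Tv)^2e^{2|x^Tv|/K}\}\le1$ for all $2s$-sparse unit vectors $v$.
\item[A2] $\|Xv\|_n^2\ge\kappa\|v\|_2^2$ for all $v\in\mathbb C(S)$, and $|u^T(X^TX/n-\Sigma)v|\le K\nu$ for all $2s$-sparse unit vectors $u,v$.
\end{itemize}

The bound $1$ in A1 only fixes the units of the covariates. Two cases are of main interest.

For i.i.d.\ centered sub-Gaussian rows with a well-conditioned covariance, $K$ and $\kappa$ are constants. Assumption A2 then holds with probability at least $1-\delta$ when $n\ge Cs\ell$, by Rudelson and Zhou (2013) and the usual union bound for sample covariances over supports.

For a fixed design, $\Sigma=X^TX/n$, so A2 is exactly the restricted eigenvalue condition of Qin et al.\ (2017). Suppose that the entries are bounded by $M$, as they assume. Suppose also that the columns are centered and that the largest $2s$-sparse eigenvalue of $\Sigma$ is bounded, and rescale the latter to be at most $1/e$. Then A1 holds with $K=\max\{1,2M\sqrt{2s}\}$. Some condition such as centering is needed, because an intercept is not identifiable when $P$ is arbitrary.

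The main theorem rests on three facts. The first controls the gradient and curvature of the loss in all windows at once. Define
\[
m_P(a,\sigma)=\E\psi'\Big(\frac{\epsilon-a}{\sigma}\Big),\qquad
w_P(a,\sigma)=\E W\Big(\frac{\epsilon-a}{\sigma}\Big).
\]

\begin{lemma}\label{conc}
Under A1, the following holds with probability at least $1-\delta$ and an absolute constant $C$. For all $a\in\R$ and $\sigma>0$, all $2s$-sparse $\Delta$ with $\|\Delta\|_2\le\sigma/K$, all $s$-sparse unit vectors $v$, and all $F\in\{W,\psi,\psi'\}$,
\[
|(\E_n-\E)F(z)|+|(\E_n-\E)\{F(z)\,x^Tv\}|\le C\Big\{\nu\sqrt{w_P(a,\sigma)}+K\nu^2\Big\},
\]
where $z=(\epsilon-x^T\Delta-a)/\sigma$.
\end{lemma}

The factor $\sqrt{w_P}$ makes narrow windows usable. Since the bound is uniform, the window may depend on the data, and the same sample serves at every step. The second fact says that any admissible window halves the error.

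\begin{lemma}\label{halve}
There is $A_0=A_0(\kappa)\ge1$ with the following property. Suppose that $A\ge A_0$ and that A1, A2 and the conclusion of Lemma \ref{conc} hold. If $\beta$ is $s$-sparse and $\|\beta-\beta_0\|_2\le R$, then every window admissible at $(\beta,R)$ gives $\|\beta^+-\beta_0\|_2\le R/2$.
\end{lemma}

The third fact replaces the tail condition of Qin et al.\ (2017). They assume that one given window has enough curvature. We prove that some window always does.

\begin{lemma}\label{curv}
There is an absolute $c>0$ such that, for every law $P$, every $\rho>0$ and every $\gamma\in[0,1]$, some window with $\sigma\ge\rho$ satisfies
\[
|m_P(a,\sigma)|\ge c\Big\{h_\gamma(\rho)\,\sigma\sqrt{w_P(a,\sigma)}+\frac{\gamma\rho}{\sigma}\,w_P(a,\sigma)\Big\}.
\]
\end{lemma}

Combining the three lemmas gives the error bound.

\begin{theorem}\label{main}
Assume A1 and fix $A\ge A_0(\kappa)$. There is a constant $C$, depending only on $A$, such that if $n\ge CK^2s\ell$, then
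\begin{equation}\label{bound}
\|\hat\beta-\beta_0\|_2\ \le\ \hat R\ \le\ \frac1K\,r_P\bigg(CK\sqrt{\frac{s\ell}{n}}\bigg)
\end{equation}
with probability at least $1-\delta-\Pr(\text{A2 fails})$. On the same event, every iterate satisfies $\|\beta^{(k)}-\beta_0\|_2\le2^{-k}R_0$.
\end{theorem}

The theorem places no restriction on the size of $\beta_0$. The errors may be asymmetric, multimodal, discrete or without moments. The first inequality in \eqref{bound} also provides an observable confidence ball. The simplest consequence of the second inequality is the following. Here and below, corollaries refer to the event of Theorem \ref{main}.

\begin{corollary}\label{all}
Suppose that some closed interval of length $\sigma_0\ge0$ has $P$-probability at least $\alpha>0$. If $n\ge CK^2s\ell/\alpha^2$, then
\[
\|\hat\beta-\beta_0\|_2\le\frac{C\sigma_0}{\alpha}\sqrt{\frac{s\ell}{n}}.
\]
\end{corollary}

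Every law satisfies the hypothesis with $\alpha=1/2$ and $\sigma_0$ equal to its interquartile range. For the fixed designs above, we thus obtain the rate of Qin et al.\ (2017) at their sample size $n\gtrsim s^2\ell$, without their localization or tail condition. For sub-Gaussian designs, $n\gtrsim s\ell$ suffices. The estimator knows neither $\alpha$ nor $\sigma_0$. If $P$ has an atom of mass $\alpha$, we may take $\sigma_0=0$, and the iterates converge to $\beta_0$ exactly.

\section{Tuning Parameters and Algorithm}

\subsection{Choice of Window and Regularization Parameter}

The theory permits any admissible window. A natural choice minimizes $\sigma^2\hat w/\hat m^2$, which bounds the sandwich variance up to a constant. This follows the idea of Qin et al.\ (2017) of choosing $t$ to minimize an estimated variance. The parameter $\lambda$ is halved at each step, as in homotopy methods for the Lasso (Xiao and Zhang, 2013), and the stopping rule determines its last value. The inputs are $s$, $\delta$, $K$ and a lower bound on $\kappa$. None of them concerns the errors.

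\subsection{Computational Algorithm}

A finite search is enough when $A$ is large. By \eqref{env}, $|\hat m|\le C\hat w$. Hence \eqref{adm} implies
\[
\min\{\hat w,|\hat m|\}\ge cA^2\nu^2\ge cA^2/n,\qquad KR\le\sigma\le R\sqrt n.
\]
In particular, $a$ is within $\sigma\ln n$ of some residual.

The functions $F'(z)$ and $zF'(z)$ are bounded for $F\in\{W,\psi'\}$. So changing $\ln\sigma$ by at most $1/n$, and $a$ by at most $\sigma/n$, changes $\hat m$ and $\hat w$ by $O(1/n)$. This is a relative change of $O(A^{-2})$. Therefore, if some window satisfies \eqref{adm} with $2A$, there is an admissible window in the grid
\[
\sigma=KRe^{j/n},\quad 0\le j\le n\ln n,\qquad
a=y_i-x_i^T\beta+j'\sigma/n,\quad i\le n,\quad |j'|\le3n\ln n,
\]
where $j,j'$ are integers. Each step costs one search over this grid and one Lasso fit. After at most $\lceil\log_2(R_0/\tau)\rceil$ steps, the error is bounded by the larger of $\tau$ and the right side of \eqref{bound}.

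\section{Examples and Optimality}

Many cases follow from a simple inequality.

\begin{lemma}\label{edge}
For every law $P$, every $\rho>0$ and every $x\in\R$,
\[
h_1(\rho)\ge\frac{g_\rho(x)}5,\qquad
\rho\,h_1(\rho)\ge c\,\frac{P[x-\rho,x]}{\sqrt{P(-\infty,x]}},
\]
where $c$ is absolute and $0/0=0$.
\end{lemma}

We compare our rates with those of estimators that know the error density $g$. Define
\[
\omega(u)=\sup_{|v|\le u}\int\big(\sqrt{g(z-v)}-\sqrt{g(z)}\big)^2dz.
\]
The next bound combines Fano's inequality with de Bruijn's identity.

\begin{theorem}\label{lower}
Let the rows be i.i.d.\ $N(0,I_d)$, and let the errors be i.i.d.\ with a known density $g$ of finite variance. There are absolute $c,C>0$ such that, if $d\ge Cs$ and
\[
\int_0^r\frac{\omega(u)}u\,du\le c\,\frac{s\ln(d/s)}n,
\]
then every estimator has error at least $r/4$, with probability at least $1/2$, for some $s$-sparse $\beta_0$.
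\end{theorem}

All optimality statements below refer to this design, rescaled to satisfy A1, and to the regime $\ell\asymp\ln(d/s)$. The latter holds, for example, when $d\ge n$, $s\le d^{0.99}$ and $\delta=1/d$.

\subsection{Heavily Contaminated Errors}

\begin{corollary}\label{contam}
Let $P=\alpha P_0+(1-\alpha)P_1$, where $P_0$ and $P_1$ are symmetric and unimodal about zero, and $P_0$ has variance at most $\sigma_0^2$, with $\sigma_0>0$. Then
\[
\|\hat\beta-\beta_0\|_2\le\frac{C\sigma_0}{\alpha^{2/3}}\sqrt{\frac{s\ell}n}
\]
provided $n\ge CK^2s\ell/\alpha^2$. For the Gaussian version, $n\ge CK^2s\ell/\alpha^{4/3}$ is enough.
\end{corollary}

Under a random design, this includes centered normal errors with arbitrary unknown variances, of which only a fraction $\alpha$ are at most $\sigma_0^2$. On this class the corollary improves the error bound of d'Orsi et al.\ (2021) by the factor $\alpha^{1/3}$. For Gaussian designs it also improves their sample size by the factor $\alpha^{2/3}$.

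The exponent $2/3$ in the error is optimal. Take $\sigma_0=1$, $\alpha\le1/2$ and $P=\alpha N(0,1)+(1-\alpha)N(0,B^2)$ with $B=\alpha^{-2/3}$. Bounding the density below by its second component gives $I(g)\le C(\alpha^2B+B^{-2})\le C\alpha^{4/3}$. Since $\omega(u)\le I(g)u^2/4$, Theorem \ref{lower} applies with $r\asymp\alpha^{-2/3}\nu$.

\subsection{Irregular Error Densities}

\begin{corollary}\label{irreg}
In each case below there is a constant $C_P$, depending only on $P$ and $A$, such that the bound holds for $n\ge C_PK^2s\ell$.
\begin{itemize}
\item[(a)] If $P$ has a density with distinct finite one-sided limits at some point, then
\[
\|\hat\beta-\beta_0\|_2\le C_PK\,s\ell/n.
\]
\item[(b)] If $P$ is supported on $[x_0,\infty)$ and $P[x_0,x_0+r]\ge c_0r^k$ for $r\le1$, with $c_0>0$ and $0<k<2$, then
\[
\|\hat\beta-\beta_0\|_2\le C_PK^{2/k-1}(s\ell/n)^{1/k}.
\]
\end{itemize}
\end{corollary}

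For sub-Gaussian designs, the rate in (a) is the square of the usual one. The jump may be anywhere, and the density is arbitrary away from it.

Both rates are optimal. A density of bounded variation has $\omega(u)\le\sup_{|v|\le u}\|g-g(\cdot-v)\|_1\le C_Pu$. So Theorem \ref{lower} matches (a) for every such density with a jump and finite variance. For the gamma density with shape $k<2$, splitting the integral at $2u$ gives $\omega(u)\le C_Pu^k$, which matches (b).

\subsection{Log-Concave Error Densities}

\begin{corollary}\label{logc}
Suppose that $K$ is bounded, $\ell\asymp\ln(d/s)$ and $n\ge Cs\ell$. Let $P$ have a log-concave density $g$, and let $r_n$ solve $\omega(r_n)=c\,s\ln(d/s)/n$ for a small absolute $c$. Then $\|\hat\beta-\beta_0\|_2\le Cr_n\ln n$, while Theorem \ref{lower} applies with $r=r_n$. The constants do not depend on $g$.
\end{corollary}

\section{Conclusion}

When the center and scale of the working density are chosen from the residuals, the penalized tangent likelihood attains the rate $\sqrt{s\ell/n}$ from a zero start under every error distribution. It also attains faster, optimal rates under irregular or heavily contaminated errors, without being told which case holds.

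The result concerns the scoring iteration of Section 2 and not the minimizer of \eqref{mte} with fixed tuning. Compared with Qin et al.\ (2017), it uses a known sparsity bound, a centered design with bounded sparse eigenvalues, and $\ln(nd)$ in place of $\ln d$. We have not optimized the constants, and we do not claim that \eqref{bound} is optimal for every law.

\appendix
\section{Supplementary Materials: Proofs}

We first record some consequences of A1. Let $\xi=|x^Tv|$ and $\xi'=|x^Tv'|$, where $v,v'$ are $2s$-sparse with norm at most one. Then
\begin{equation}\label{mom}
\E\xi^2\le1,\qquad \E e^{2\xi/K}\le e^2+1\le9,\qquad
\E\{\max(\xi,\xi')^2e^{(\xi+\xi')/K}\}\le2.
\end{equation}
Let $\Delta$ be $2s$-sparse with $\|\Delta\|_2\le\sigma/K$. Write
\[
z^0=(\epsilon-a)/\sigma,\qquad z=z^0-x^T\Delta/\sigma,\qquad w=w_P(a,\sigma),\qquad \bar m=\E\psi'(z).
\]
Take $v'$ to be a unit vector in the direction of $\Delta$. Then $|z-z^0|\le\xi'/K$, and so
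\begin{equation}\label{mass}
W(z^0)e^{-\xi'/K}\le W(z)\le W(z^0)e^{\xi'/K},\qquad w/3\le\E W(z)\le3w.
\end{equation}
The second part uses the independence of $x$ and $\epsilon$, \eqref{mom} and Jensen's inequality.

\subsection*{Proof of Lemma \ref{conc}}

\emph{Fixed parameters.} Let $G$ denote $F(z)$ or $F(z)x^Tv$. For $k\ge2$ we have $|F|^k\le C^kW$ and $\xi^{k-2}\le(k-2)!\,K^{k-2}e^{\xi/K}$. By \eqref{mom} and \eqref{mass},
\[
\E|G|^k\le k!\,C^kK^{k-2}w.
\]
Bernstein's inequality for independent summands (Boucheron et al., 2013, Theorem 2.10) needs only these averaged moments. For $u>0$ it gives
\begin{equation}\label{bern}
\Pr\Big\{|(\E_n-\E)G|>C\big(\sqrt{wu/n}+Ku/n\big)\Big\}\le2e^{-u}.
\end{equation}

\emph{Discretization.} Put $\eta=e^{-3\ell}$. Using quantiles of $P$, choose a grid of at most $1/\eta$ points such that each open interval of its complement, called a gap, has $P$-mass at most $\eta$.

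For a given window, regard $z^0$ as an increasing affine function of $\epsilon$. Record the number of grid points at which $z^0<-1/\eta$, and the number at which $z^0>1/\eta$. Also record the values of $z^0$ at the first and last of the remaining grid points, if there are any, rounded down to multiples of $\eta$. There are at most $C\eta^{-6}$ possible records. Consider two windows with the same record. For every $\epsilon$ outside at most two gaps, their values of $z^0$ either differ by at most $\eta$ or both exceed $1/\eta$ in absolute value.

Partition the parameters $(a,\sigma,\Delta/\sigma,v)$ into at most $e^{Cs\ell}$ cells. In each cell the record is constant, and $\Delta/\sigma$ and $v$ vary by at most $\eta$ in Euclidean norm. This is possible because both are sparse vectors in the unit ball. Fix one representative in each cell. Each of the following events has probability at least $1-\delta/4$.
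\begin{itemize}
\item[(i)] The bound of the lemma holds at all representatives. This follows from \eqref{bern} with $u=Cs\ell$.
\item[(ii)] $\E_n\|x\|_2^2\le4d/\delta$. This follows from Markov's inequality.
\item[(iii)] No gap contains two of the errors. The failure probability is at most $\frac12\sum_J\{nP(J)\}^2\le n^2\eta/2$, where $J$ runs over the gaps.
\item[(iv)] $\max_i|x_i^Tv|\le CKs\ell$ for all representatives $v$. This follows from \eqref{mom} and a union bound.
\end{itemize}
By (ii), the bound in (iv) extends to all $s$-sparse unit vectors.

Let $G$ correspond to arbitrary parameters, and let $G'$ and $w'$ correspond to their representative. Outside the two exceptional gaps,
\[
|G-G'|\le C\eta(1+\|x\|_2)^2.
\]
When the two values of $z^0$ are close, this holds because $F$ is bounded and Lipschitz. When both are large, it holds because $|F(z)|\le C\min\{1,e^{\|x\|_2-1/\eta}\}\le C\eta(1+\|x\|_2)$.

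This part contributes at most $C/n$ to each of $\E_n|G-G'|$ and $\E|G-G'|$. The two gaps contribute at most $C\eta$ to the expectation. By (iii) and (iv), they contribute at most $CKs\ell/n$ to the sample average. In the same way, $|w-w'|\le C\eta$. Since $\eta\le1/n\le\nu^2$, the lemma follows from (i). \qed

\subsection*{Proof of Lemma \ref{halve}}

In this proof, constants do not depend on $A$. Put $\Delta=\beta-\beta_0$, so that $\|\Delta\|_2\le R\le\sigma/K$.

\emph{Sampling errors.} From \eqref{adm} and $|\hat m|\le C\hat w$ we obtain
\begin{equation}\label{small}
K\nu\le C\sqrt{\hat w}/A\le C/A.
\end{equation}
Lemma \ref{conc} and \eqref{mass} give $w/3\le\hat w+C\nu\sqrt w+CK\nu^2$, and therefore $w\le C\hat w$. So, for this window, every deviation in Lemma \ref{conc} is at most
\begin{equation}\label{dev}
C\nu\sqrt{\hat w}\le\frac{C|\hat m|R}{A\sigma}.
\end{equation}

\emph{Linearization.} Let $v$ be an $s$-sparse unit vector. Taylor's theorem and \eqref{env} give
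\begin{align*}
|\psi'(z)-\psi'(z^0)|&\le CW(z^0)e^{\xi'/K}R\xi'/\sigma,\\
|\sigma\psi(z)-\sigma\psi(z^0)+\psi'(z^0)x^T\Delta|&\le CW(z^0)e^{\xi'/K}R^2\xi'^2/\sigma.
\end{align*}
The first inequality and \eqref{mom} yield
\begin{equation}\label{mbar}
|\bar m-m_P(a,\sigma)|\le CRw/\sigma.
\end{equation}
For the second, multiply the expression inside the absolute value by $x^Tv$ and take expectations. The term $\E\{\psi(z^0)x^Tv\}$ vanishes because $\E x=0$. Using $\xi\le Ke^{\xi/K}$, \eqref{mom}, \eqref{mbar} and $|\Delta^T\Sigma v|\le R$, we get
\begin{equation}\label{lin}
\big|\sigma\E\{\psi(z)x^Tv\}+\bar m\,\Delta^T\Sigma v\big|\le C\iota KR^2w/\sigma
\end{equation}
with $\iota=1$. If $x$ is Gaussian, the left side is zero by Gaussian integration by parts, as in Brillinger (1982). So \eqref{lin} also holds in the Gaussian version.

Let $\zeta=\tilde y-X\beta_0$. Then
\begin{align*}
\frac{\zeta^TXv}n={}&\Delta^T\Big(\frac{X^TX}n-\Sigma\Big)v+\frac{\hat m-\bar m}{\hat m}\Delta^T\Sigma v
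+\frac\sigma{\hat m}(\E_n-\E)\{\psi(z)x^Tv\}\\
&+\frac{\sigma\E\{\psi(z)x^Tv\}+\bar m\,\Delta^T\Sigma v}{\hat m}.
\end{align*}
Each term is at most $CR/A$ in absolute value. For the first term use A2 and \eqref{small}. For the next two use \eqref{dev} and $\sigma\ge R$. For the last use \eqref{lin}, $w\le C\hat w$ and \eqref{adm}.

Now split an arbitrary $v\in\R^d$ into blocks of $s$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt s$. Hence
\begin{equation}\label{noise}
|\zeta^TXv|/n\le(CR/A)\big(\|v\|_2+\|v\|_1/\sqrt s\big)\qquad\text{for all }v\in\R^d.
\end{equation}

\emph{Extension of the restricted eigenvalue bound.} By A1, A2 and \eqref{small}, each column of $X$ has squared $\|\cdot\|_n$ norm at most $2$ when $A$ is large. Given $v$, let $u$ be supported on $S$ with entries $\pm2\|v\|_1/s$. Averaging over the signs shows that some choice has $\|Xu\|_n^2\le2\|u\|_2^2=8\|v\|_1^2/s$. Moreover $u+v\in\mathbb C(S)$. Applying A2 to $u+v$ gives
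\begin{equation}\label{re}
\|v\|_2\le C\big(\|Xv\|_n+\|v\|_1/\sqrt s\big)\qquad\text{for all }v\in\R^d.
\end{equation}

\emph{The Lasso step.} Recall that $\lambda\sqrt s=R/\sqrt A$. For large $A$, \eqref{noise} and \eqref{re} imply
\[
|\zeta^TXv|/n\le\tfrac\lambda4\big(\sqrt s\|Xv\|_n+\|v\|_1\big).
\]
Take $v=\tilde\beta-\beta_0$. The optimality condition for \eqref{step} gives
\[
\|Xv\|_n^2\le\zeta^TXv/n+\lambda(\|v_S\|_1-\|v_{S^c}\|_1).
\]
Therefore
\[
\|Xv\|_n^2+\tfrac\lambda4\|v\|_1\le\tfrac\lambda4\sqrt s\|Xv\|_n+\tfrac\lambda2\big(3\|v_S\|_1-\|v_{S^c}\|_1\big).
\]
The last bracket is negative outside $\mathbb C(S)$, and at most $3\sqrt{s/\kappa}\,\|Xv\|_n$ inside it. Thus $\|Xv\|_n\le C\lambda\sqrt s$ and $\|v\|_1\le C\lambda s$. By \eqref{re}, $\|v\|_2\le CR/\sqrt A\le R/4$ for large $A$.

Finally, $\beta^+$ is an $s$-sparse vector nearest to $\tilde\beta$. Hence $\|\beta^+-\beta_0\|_2\le2\|v\|_2\le R/2$. \qed

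\subsection*{Proof of Lemma \ref{curv}}

We adapt the classical description of H\"older spaces by the heat semigroup (Taibleson, 1964) to the square root of a density. Write $p=\sqrt{g_\rho}$ and $h=h_\gamma(\rho)\in(0,\infty)$. Let $B\ge1$, and suppose that the assertion fails with $c=B^{-2}$. We derive a contradiction when $B$ is a large absolute constant.

By \eqref{holder},
\begin{equation}\label{growth}
p(x)\le2p(a)+h|x-a|^{1/2}\qquad\text{for all }x,a.
\end{equation}
For $\sigma\ge\rho$ we have $W(z)\le e\,\E W(z+\rho Z/\sigma)$. Hence
\[
w_P(a,\sigma)\le e\int W\Big(\frac{x-a}\sigma\Big)p(x)^2dx\le C\sigma\{p(a)^2+h^2\sigma\}.
\]
Direct differentiation gives $\partial_\sigma g_\sigma(a)=-m_P(a,\sigma)/(\sqrt{2\pi}\,\sigma^2)$. Our supposition therefore implies
\[
|\partial_\sigma g_\sigma(a)|\le CB^{-2}\Big\{\frac{h\,p(a)}{\sqrt\sigma}+h^2+\frac{\gamma\rho\,p(a)^2}{\sigma^2}\Big\},\qquad\sigma\ge\rho.
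\]
Fix $\tau>0$, and put $q(a)=\{\E p(a+\tau Z)^2\}^{1/2}$. Then $q^2=g_\sigma$ for $\sigma=\sqrt{\rho^2+\tau^2}\le\rho+\tau$. Integrating in $\sigma$ gives, pointwise,
\[
|q^2-p^2|\le CB^{-2}\big(hp\sqrt\tau+h^2\tau+\gamma p^2\big).
\]
For nonnegative numbers, $|q^2-p^2|\le up+v$ implies $|q-p|\le u+\sqrt v$. Thus
\begin{equation}\label{approx}
|q(a)-p(a)|\le CB^{-1}\{\gamma p(a)+h\sqrt\tau\}.
\end{equation}

Next we bound $q'$. With $p_\pm=p(a\pm\tau Z)$, differentiating the Gaussian kernel gives
\[
2q(a)q'(a)=\frac1{2\tau}\E\{Z(p_+-p_-)(p_++p_-)\}.
\]
By \eqref{holder} and \eqref{growth}, $|p_+-p_-|\le2\gamma p(a)+3h\sqrt{\tau|Z|}$. Also $\E(p_++p_-)^2\le4q(a)^2$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{deriv}
|q'(a)|\le C\{\gamma p(a)+h\sqrt\tau\}/\tau.
\end{equation}

Given $x\ne y$, choose $\tau=B|x-y|$. For $a$ between $x$ and $y$, \eqref{growth} gives $\gamma p(a)+h\sqrt\tau\le2\{\gamma p(y)+h\sqrt\tau\}$. Apply \eqref{approx} at $x$ and at $y$, and integrate \eqref{deriv} between them. We obtain
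\[
|p(x)-p(y)|\le CB^{-1}\big\{\gamma p(y)+h\sqrt{B|x-y|}\big\}\le\gamma p(y)+\tfrac h2|x-y|^{1/2}
\]
for large $B$. Then \eqref{holder} holds with $h/2$, which contradicts the minimality of $h$. \qed

\subsection*{Proof of Theorem \ref{main}}

We work on the event that A2 and the conclusion of Lemma \ref{conc} hold. The sample size condition allows us to assume $2A^2K\nu\le0.4$.

\emph{The radii are valid.} Suppose that $R:=\|\beta_0\|_2>R_0$. At $(\beta,R)=(0,R)$, consider the window $a=0$, $\sigma=2AKR$. All $|z_i|\le1/8$, so $\hat m\ge0.9$, while $AT(\hat w)\le2A^2K\nu+1/2\le0.9$. The window is therefore admissible.

For this window $|\tilde y_i|\le2|y_i|$, so $\|X^T\tilde y\|_\infty/n\le2\sqrt2\max_i|y_i|<\lambda$. Hence $\beta^+=0$, which contradicts Lemma \ref{halve}. We conclude that $\|\beta_0\|_2\le R_0$. By Lemma \ref{halve} and induction, $\|\beta^{(k)}-\beta_0\|_2\le R_k$ at every step reached.

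\emph{The iteration does not stop early.} Let $L$ be a large constant depending on $A$. Suppose that $R=R_k>r_P(L^2K\nu)/K$, and put $r=LKR$ and $\Delta=\beta^{(k)}-\beta_0$. Then $rH(r)>L^2K\nu$, that is, $H(r)>L\nu/R$. We claim that some window satisfies
\begin{equation}\label{goal}
\sigma\ge KR,\qquad|\bar m|\ge cL\,T(w).
\end{equation}

If $\iota=1$, choose $\gamma\in(0,1]$ with $h_\gamma(r/\gamma)>L\nu/R$. Lemma \ref{curv} with $\rho=r/\gamma$ gives a window with $\sigma\ge r$ and $|m_P|\ge cLT(w)$. By \eqref{mbar}, $|\bar m-m_P|\le CT(w)$. So \eqref{goal} holds for large $L$.

If $\iota=0$, the residual $\epsilon-x^T\Delta$ has the law $Q=P*N(0,\rho_0^2)$, where $\rho_0^2=\Delta^T\Sigma\Delta\le R^2$. Apply Lemma \ref{curv} to $Q$ with $\gamma=0$ and $\rho=\sqrt{r^2-\rho_0^2}\ge KR$. The density of $Q*N(0,\rho^2)$ is $g_r$. Moreover $m_Q=\bar m$, and $w_Q\ge w/3$ by \eqref{mass}. This again gives \eqref{goal}.

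Since $|\bar m|\le Cw$, \eqref{goal} implies $K\nu\le\sqrt w$ for large $L$. Lemma \ref{conc} then gives $\hat w\le Cw$ and $|\hat m-\bar m|\le C\nu\sqrt w\le CT(w)$. Therefore
\[
|\hat m|\ge(cL-C)T(w)\ge2A\,T(\hat w)
\]
when $L$ is large enough, and the search succeeds. So the iteration can stop only when $R_k\le r_P(L^2K\nu)/K$. If it never stops, then $\beta^{(k)}\to\beta_0$ and $\hat R=0$. \qed

\subsection*{Proof of Lemma \ref{edge}}

Write $h=h_1(\rho)$. By \eqref{holder}, $2\sqrt{g_\rho(x-u)}\ge\sqrt{g_\rho(x)}-h\sqrt u$ for $u\ge0$. Square this and integrate over $0\le u\le g_\rho(x)/h^2$ to get
\[
\int_{-\infty}^xg_\rho\ge\frac{g_\rho(x)^2}{24h^2}.
\]
The left side is at most one, which proves the first claim.

Put $q=\rho g_\rho(x)$. Since $1-\Phi(z)\le2\phi(z)$ for $z\ge0$, the left side is also at most $P(-\infty,x]+2q$. Thus
\[
24\rho^2h^2\ge\frac{q^2}{P(-\infty,x]+2q}.
\]
The right side increases in $q$, and $q\ge\phi(1)P[x-\rho,x]$. The second claim follows because $P[x-\rho,x]\le P(-\infty,x]$. \qed

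\subsection*{Proof of Corollaries \ref{all} and \ref{irreg}}

Under the hypothesis of Corollary \ref{all}, Lemma \ref{edge} gives $\rho h_1(\rho)\ge c\alpha$ for all positive $\rho\ge\sigma_0$. By \eqref{Hlow},
\begin{equation}\label{levy}
rH(r)\ge c\alpha\min\{1,r/\sigma_0\},\qquad r>0.
\end{equation}
So $r_P(u)\le C\sigma_0u/\alpha$ for $u<c\alpha$, and Corollary \ref{all} follows from \eqref{bound}.

For Corollary \ref{irreg}(a), let $g_+\ne g_-$ be the one-sided limits at $x_0$. As $\rho\to0$,
\[
g_\rho(x_0\pm\rho)\to g_+\Phi(\pm1)+g_-\Phi(\mp1).
\]
These two limits differ. Hence there is $\gamma>0$ such that $h_\gamma(\rho)\ge c_P\rho^{-1/2}$ for all small $\rho$. Together with \eqref{Hlow} and \eqref{levy}, this gives $rH(r)\ge c_P\min\{1,\sqrt r\}$. Thus $r_P(u)\le C_Pu^2$ for small $u$.

For (b), apply Lemma \ref{edge} with $\rho=r$ and $x=x_0+r$. It gives $rH(r)\ge c_P\min\{1,r^{k/2}\}$. Thus $r_P(u)\le C_Pu^{2/k}$ for small $u$. \qed

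\subsection*{Proof of Corollary \ref{contam}}

Fix $\rho\ge\sigma_0$. Convolution with a centered normal law preserves symmetric unimodality. By Chebyshev's inequality, the density of $P_0*N(0,\rho^2)$ at zero is at least $\frac34\phi(2)/\rho\ge0.04/\rho$. By unimodality, its value at $25\rho$ is at most $0.02/\rho$. The smoothed density of $P_1$ is largest at zero. Hence
\[
q:=\rho g_\rho(0)\ge0.04\alpha,\qquad\rho\{g_\rho(0)-g_\rho(25\rho)\}\ge0.02\alpha.
\]
Put $\gamma=\alpha/(200q)\le1$. Applying \eqref{holder} at $x=0$ and $y=25\rho$ gives
\[
5\rho h_\gamma(\rho)\ge\frac{0.01\alpha}{\sqrt q}-\gamma\sqrt q=\frac{0.005\alpha}{\sqrt q}.
\]
Lemma \ref{edge} gives $\rho h_\gamma(\rho)\ge\rho h_1(\rho)\ge q/5$. Therefore
\begin{equation}\label{twothirds}
\rho h_\gamma(\rho)\ge c\max\{q,\alpha/\sqrt q\}\ge c\alpha^{2/3}.
\end{equation}

In the Gaussian version, \eqref{twothirds} and monotonicity give $rH(r)\ge c\alpha^{2/3}\min\{1,r/\sigma_0\}$. Hence $r_P(u)\le C\sigma_0u/\alpha^{2/3}$ for $u<c\alpha^{2/3}$.

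In the general version, take $q$ and $\gamma$ at $\rho=\sigma_0$. For $r\ge\sigma_0$ we have $rH(r)\ge rg_r(0)/5\ge c\alpha$. For $\gamma\sigma_0\le r\le\sigma_0$ we have $rH(r)\ge\gamma\sigma_0h_1(\sigma_0)\ge\gamma q/5=\alpha/1000$. For $r\le\gamma\sigma_0$, \eqref{Hlow} and \eqref{twothirds} give $rH(r)\ge c\alpha^{2/3}r/\sigma_0$. So the same bound on $r_P(u)$ holds for $u<c\alpha$. Now apply \eqref{bound}. \qed

\subsection*{Proof of Theorem \ref{lower}}

For $\tau>0$,
\[
g_\tau'(z)=\frac1{2\tau}\E[Z\{g(z+\tau Z)-g(z-\tau Z)\}].
\]
Factor the difference as a difference of squares, and apply the Cauchy--Schwarz inequality. This gives
\[
\frac{\tau^2g_\tau'(z)^2}{g_\tau(z)}\le\E\Big[Z^2\big\{\sqrt{g(z+\tau Z)}-\sqrt{g(z-\tau Z)}\big\}^2\Big].
\]
Integrate over $z$. Since $\sqrt\omega$ is nondecreasing and subadditive,
\[
\tau^2I(g_\tau)\le\E\{Z^2\omega(2\tau|Z|)\}\le C\omega(\tau).
\]

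De Bruijn's identity (Cover and Thomas, 2006, Theorem 17.7.2) states that, for a law of finite variance, the differential entropy of $g_\tau$ has derivative $\tau I(g_\tau)$ in $\tau$. Let $Z'$ be an independent copy of $Z$. The mutual information between $Z$ and $\epsilon+\eta Z'+rZ$ therefore equals $\int_\eta^{\sqrt{r^2+\eta^2}}\tau I(g_\tau)\,d\tau$. Let $\eta\to0$. By lower semicontinuity, the mutual information $J$ between $Z$ and $\epsilon+rZ$ satisfies
\[
J\le C\int_0^r\frac{\omega(u)}u\,du.
\]

By the sparse Varshamov--Gilbert bound (Massart, 2007, Lemma 4.10), there are $N$ unit $s$-sparse vectors $v$ at mutual distances greater than $1/2$, with $\ln N\ge cs\ln(d/s)$. Under $\beta_0=rv$, one observation has Kullback--Leibler divergence $J$ from the law under which $x\sim N(0,I_d)$ and $y\sim g_r$ are independent. By Fano's inequality, any rule for identifying $v$ fails with average probability at least $1-(nJ+\ln2)/\ln N\ge1/2$. An estimate with error below $r/4$ identifies $v$, which proves the theorem. \qed

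\subsection*{Proof of Corollary \ref{logc}}

By Pr\'ekopa's theorem, $D(u)=-\ln\int\sqrt{g(z)g(z-u)}\,dz$ is convex. It is also even and vanishes at zero. Hence $\omega(u)=2(1-e^{-D(u)})$, and $D(u)/u$ is nondecreasing. It follows that
\begin{equation}\label{cvx}
\int_0^{r_n}\frac{\omega(u)}u\,du\le2D(r_n)\le2\omega(r_n),\qquad
\omega(Lr_n)\ge c\min\{1,L\omega(r_n)\}\quad(L\ge1).
\end{equation}
The first inequality shows that Theorem \ref{lower} applies.

For the upper bound we use a thresholding argument from Pensia et al.\ (2024), which Compton and Valiant (2025) applied to location estimation. Fix $r$ and write $\omega=\omega(r)$. On $\{g>0\}$ define
\[
V(z)=\big(1-\sqrt{g(z-r)/g(z)}\big)_+^2.
\]
Reflecting $g$ changes neither $H$ nor $\omega$, so we may assume $\E V(\epsilon)\ge\omega/2$. On the other hand,
\[
\E V(\epsilon)=\int_0^1P(V>v)\,dv\le\frac\omega4+\ln(4/\omega)\sup_{v>0}vP(V>v).
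\]
So some $v>0$ has $vP(V>v)\ge\omega/\{5\ln(4/\omega)\}$.

Log-concavity makes $V$ nonincreasing. Hence, with $x=\sup\{z:V(z)>v\}$, we have $P(V>v)=P(-\infty,x]$ and
\[
P[x-r,x]=\int_{-\infty}^x\{g(z)-g(z-r)\}\,dz\ge\sqrt v\,P(-\infty,x].
\]
Lemma \ref{edge} now gives
\[
r^2H(r)^2\ge\frac{c\,\omega(r)}{\ln\{4/\omega(r)\}}.
\]
We have $\omega(r_n)\asymp\nu^2\ge1/n$. By \eqref{cvx}, the right side is therefore at least $c\min\{1,L\nu^2/\ln n\}$ for all $r\ge Lr_n$. Taking $L$ to be a large multiple of $\ln n$ gives $r_P(CK\nu)\le Lr_n$, and \eqref{bound} completes the proof. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bickel, P. J. (1975). One-step Huber estimates in the linear model. \emph{J. Amer. Statist. Assoc.}, 70, 428--434.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.}, 10, 647--671.

Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

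Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint.

Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.

d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D., and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.

Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv preprint.

Gupta, S., Lee, J. C. H., Price, E., and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. \emph{NeurIPS}.

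Hammouda, I., Ndaoud, M., and Seghouane, A.-K. (2025). Robust regression under adversarial contamination: theory and algorithms for the Welsch estimator. arXiv:2412.19183.

Kao, Y.-C., Xu, M., and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. \emph{COLT}.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust $M$-estimators. \emph{Ann. Statist.}, 45, 866--896.

Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 46, 2747--2774.

Pensia, A., Jog, V., and Loh, P.-L. (2024). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. \emph{IEEE Trans. Inform. Theory}, 70.

Qin, Y., Li, S., Li, Y., and Yu, Y. (2017). Penalized maximum tangent likelihood estimation and robust variable selection. arXiv:1708.05439.

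Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. \emph{IEEE Trans. Inform. Theory}, 59, 3434--3447.

Taibleson, M. H. (1964). On the theory of Lipschitz spaces of distributions on Euclidean $n$-space, I. \emph{J. Math. Mech.}, 13, 407--479.

Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.}, 23, 1062--1091.

Yi, Y. and Neykov, M. (2024). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. \emph{Bernoulli}, 30.

\endgroup
\end{document}
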